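\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{model}{Model}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sq}{sq}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Bmin}{B_{\min}}
\newcommand{\Bmax}{B_{\max}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}

\title{Nonparametric GARCH: A Short Proof of the\\
In-Sample Bound for the Iterated Neural Estimator}
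\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the main theorem of Deng, Shen and Chan
(2026): an iterated neural least-squares estimator recovers the latent variance
path of a nonparametric GARCH model at the classical regression rate, up to
logarithmic factors. The assumptions are unchanged, and the proof covers every
smoothness index, overspecified lag orders and data-dependent initialization.
The main new step is a formula that turns any uniform approximant of the
recursion map into one that obeys the required Lipschitz constraint. It removes
the case distinction on smoothness and all estimates for derivatives of
networks. The statistical part reduces to rounding the parameters, applying
Jensen's inequality and solving a linear recursion. The same argument shows that
the rate persists when the Lipschitz constraint is dropped.
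\end{abstract}

\section{Introduction}\label{sec:intro}

In ARCH and GARCH models, the conditional variance of a return is determined by
earlier returns and earlier conditional variances
\citep{Engle1982,Bollerslev1986}. Nonparametric versions leave the form of this
dependence unspecified. Estimation is then a regression problem in which some
regressors, the lagged variances, are never observed. \citet{BM2002} proposed
to regress on a provisional variance path, replace that path by the fitted
values, and repeat. Rates for other estimators in first-order models were
obtained by \citet{MK2016} and, for count data, by \citet{WN2022}.

\citet{DSC2026} carry out the iteration with ReLU networks constrained to be
contractions in their variance inputs. Their main result, Theorem~1, bounds the
in-sample error by the rate of \citet{Stone1982} times a power of $\log T$. Its
proof, the only one we know of, has two substantial parts. The first builds an
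accurate network that satisfies the constraint. It treats smoothness $\beta>1$
and $\beta\le1$ by different constructions, both resting on the
partition-of-unity and $W^{1,\infty}$ machinery of \citet{GKP2020}. The second
bounds the noise uniformly over sequences of networks. It combines a
covering-number theorem, truncation of the returns and of the noise, a union
bound, and a passage from probabilities back to expectations.

Other work on Lipschitz networks also controls slopes during the construction.
\citet{Eckstein2020} proves a density theorem by approximating derivatives,
\citet{HK2024} use Kuhn triangulations for smoothness at most one, and
\citet{SCHW2026} bound a product of layer norms for sufficiently smooth targets.

In this paper, we approximate first, with no control of slopes, and restore the
constraint afterwards. Together with a noise bound proved directly in
expectation, this gives a self-contained proof of the theorem. There are three
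simplifications.

\begin{itemize}
\item[1.] The constraint is separated from the approximation problem. Any
uniform approximant can be made Lipschitz by taking a minimum of a bounded number
of rounded and penalized copies of it (Lemma~\ref{lem:repair}). Smoothness plays
no role in this step, and we have not found it in the literature. The
unconstrained approximant is simply a minimum of polynomials. No partition of
unity is used, and no network is differentiated.

\item[2.] The whole iteration is treated as one deep computation whose
parameters are rounded once. Jensen's inequality then bounds the noise term
(Lemma~\ref{lem:noise}), with no exceptional events and no covering-number
theorem. This step does not use the constraint, so unconstrained networks are
covered too.

\item[3.] We track the root mean squared error. It obeys a linear recursion
whose coefficient is the contraction constant of the model, so no auxiliary
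constants have to be tuned.
\end{itemize}

Several ingredients are borrowed. The contraction argument goes back to
\citet{BM2002}. From \citet{DSC2026} we keep the comparison with a fixed network
at each iteration and the observation that a deterministic sequence of networks
generates a predictable path. Minima of cones are due to \citet{McShane1934},
and \citet{DSC2026} apply them to values of the target when $\beta\le1$. Shifted
grids are used to avoid the ramps of approximate step functions by
\citet{LSYZ2021} and \citet{KL2021}. Our minimum of polynomials imitates the
representation of semiconcave functions as infima of smooth ones \citep{CS2004}.
The sawtooth and product networks are those of \citet{Telgarsky2016} and
\citet{Yarotsky2017}. Parameter rounding is standard \citep{SH2020}, as is the
exponential-moment bound for finitely many offset martingales \citep{RS2014}.
What we need from these works is proved below.

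Section~\ref{sec:model} recalls the model and the estimator.
Section~\ref{sec:theory} states the assumptions and the theorem, and
Section~\ref{sec:conclusion} comments on scope. The complete proof is in the
supplementary sections that follow the references.

\section{Model and Iterated Neural Estimator}\label{sec:model}

The setting is that of \citet{DSC2026}, and we largely keep their notation.

\subsection{The model and its regression form}

We observe $Y_1,\ldots,Y_T$ from a process $(Y_t)_{t\in\Z}$ with natural
filtration $\cY_t=\sigma(Y_s:s\le t)$. For any sequence $u$, put
$u_{t-1:t-k}=(u_{t-1},\ldots,u_{t-k})$. The true lag orders are $p^*\ge1$ and
$q^*\ge0$, and $d=p^*+q^*$.

\begin{model}[Nonparametric GARCH]\label{model}
For a function $f_*:\R^d\to[0,\infty)$,
\[
 Y_t=\sigma_t\varepsilon_t,\qquad
 \sigma_t^2=f_*(Y_{t-1:t-p^*},\sigma^2_{t-1:t-q^*}),
\]
where $\sigma_t^2$ is the conditional variance of $Y_t$ given $\cY_{t-1}$. The
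$\varepsilon_t$ are i.i.d.\ with mean zero and variance one, and $\varepsilon_t$
is independent of $\cY_{t-1}$.
\end{model}

Thus $Y_t^2=\sigma_t^2+V_t$, where $V_t=\sigma_t^2(\varepsilon_t^2-1)$ is a
martingale difference.

\subsection{The iterated estimator}

Fix fitted orders $p\ge p^*$ and $q\ge q^*$, and set $r_0=\max(p,q)$ and
$n=T-r_0$. We also regard $f_*$ as a function on $\R^{p+q}$ that ignores the
extra lags. A function $f$ on $\R^{p+q}$ updates a path $u=(u_1,\ldots,u_T)$ by
\[
 (\Phi_fu)_t=
 \begin{cases}
  u_t,& t\le r_0,\\
  f(Y_{t-1:t-p},u_{t-1:t-q}),& r_0<t\le T.
 \end{cases}
\]
The true path $v=(\sigma_1^2,\ldots,\sigma_T^2)$ satisfies $\Phi_{f_*}v=v$.
Given a class $\cF_T$ and a possibly data-dependent number $\widehat c$, the
estimator starts from $\widehat v_0=(\widehat c,\ldots,\widehat c)$ and computes,
for $m=1,\ldots,M$,
\begin{equation}\label{eq:erm}
 \widehat f_m\in\argmin_{f\in\cF_T}\sum_{t=r_0+1}^T
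 \{Y_t^2-(\Phi_f\widehat v_{m-1})_t\}^2,
 \qquad
 \widehat v_m=\Phi_{\widehat f_m}\widehat v_{m-1}.
\end{equation}
The entries of $\widehat v_m$ are the variance estimates $\widehat\sigma^2_{t,m}$.

\subsection{The network class}

Let $I=[\Bmin,\Bmax]$ with $0<\Bmin<\Bmax$. A network of depth $\mathcal D$ is a
map
\[
 f=\psi\circ\mathcal L_{\mathcal D+1}\circ\phi\circ\mathcal L_{\mathcal D}
 \circ\cdots\circ\phi\circ\mathcal L_1:\R^{p+q}\to I,
\]
where the $\mathcal L_\ell$ are affine, $\phi(x)=\max(x,0)$ acts coordinatewise,
and $\psi$ is the projection onto $I$. An \emph{architecture} specifies the
layers and the positions of the trainable weights and biases, all others being
zero. Its \emph{size} is the number of these positions. For $2\le\cS\le T$ and
$A\ge1$, let $\cN_T(A)$ contain all networks with size at most $\cS$, depth at
most $A\log\cS$, width at most $A\cS$, and parameters in $[-T^A,T^A]$.

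\citet[Section~S.1]{DSC2026} fit the networks of this kind that have a suitably
chosen architecture and satisfy, for a given $B'\in(0,1)$,
\begin{equation}\label{eq:lip}
 |f(y,s)-f(y,s')|\le B'\|s-s'\|_\infty,
 \qquad y\in\R^p,\quad s,s'\in I^q.
\end{equation}
Minimizers in \eqref{eq:erm} are understood to have measurable parameters. Such
a choice exists whenever the parameter set is compact
\citep[Theorem~18.19]{AB2006}, and the closed condition \eqref{eq:lip} preserves
compactness.

\section{Statistical Properties}\label{sec:theory}

\subsection{Assumptions}

We use Assumptions~1--3 of \citet{DSC2026}. Neither stationarity nor mixing is
required.

\begin{assumption}[Innovations and positivity]\label{ass:innov}
The law of $\varepsilon_t$ is sub-Gaussian, and $f_*\ge\Bmin$ on $\R^d$.
\end{assumption}

\begin{assumption}[H\"older smoothness]\label{ass:holder}
For some $\beta>0$, with $k=\lceil\beta\rceil-1$,
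\[
 \max_{|\nu|\le k}\|\partial^\nu f_*\|_\infty
 +\max_{|\nu|=k}\sup_{x\ne x'}
 \frac{|\partial^\nu f_*(x)-\partial^\nu f_*(x')|}{\|x-x'\|_2^{\beta-k}}
 \le\Bmax.
\]
\end{assumption}

These two conditions place every $\sigma_t^2$ in $I$.

\begin{assumption}[Contraction in the variance lags]\label{ass:contr}
For some $D\in[0,1)$ and positive weights $\omega_1,\ldots,\omega_{q^*}$ summing
to one,
\[
 |f_*(y,s)-f_*(y,s')|^2\le D^2\sum_{j=1}^{q^*}\omega_j(s_j-s_j')^2,
 \qquad y\in\R^{p^*},\quad s,s'\in\R^{q^*}.
\]
\end{assumption}

In particular, $f_*(y,\cdot)$ is $D$-Lipschitz for $\|\cdot\|_\infty$. If
$q^*=0$, the condition is void and we take $D=0$.

\subsection{The in-sample error bound}

The quantity to be bounded is
\[
 \Delta_{T,M}^{\rm in}=\frac1n\sum_{t=r_0+1}^T
 \E(\widehat\sigma^2_{t,M}-\sigma_t^2)^2.
\]
Throughout, $C$ and the constants implied by $O(\cdot)$ may depend on the lag
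orders, $\beta$, $\Bmin$, $\Bmax$, $D$, $B'$, $A$, the innovation law and the
constants in $\asymp$. They do not otherwise depend on $f_*$, and never on $T$ or
$M$.

\begin{theorem}[In-sample bound]\label{thm:main}
Let Assumptions~\ref{ass:innov}--\ref{ass:contr} hold, let $D<B'<1$, and let
$\cS\asymp T^{d/(d+2\beta)}$. There are a constant $A_0$ and architectures
$\cA_T$, the same for all such $f_*$, with the following property. Fix
$A\ge A_0$. Let $\cF_T$ consist of the networks in $\cN_T(A)$ that have
architecture $\cA_T$ and satisfy \eqref{eq:lip}, or let it be any larger subclass
of $\cN_T(A)$. Then, for all sufficiently large $T$, every measurable
$\widehat c\in I$ and every $M\ge1$,
\begin{equation}\label{eq:main}
 \Delta_{T,M}^{\rm in}\le CD^{2M}
 +CT^{-2\beta/(d+2\beta)}\{(\log T)^\beta+M^2(\log T)^2\}.
\end{equation}
In particular, if $M\asymp\log T$ and $D^{2M}\le T^{-2\beta/(d+2\beta)}$, then
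\[
 \Delta_{T,M}^{\rm in}\le
 CT^{-2\beta/(p^*+q^*+2\beta)}(\log T)^{\max(\beta,4)}.
\]
\end{theorem}

For the smallest choice of $\cF_T$, the last display is Theorem~1 of
\citet{DSC2026}, which leaves the power of the logarithm unspecified. There too
the architecture and the parameter box are supplied by the proof. That proof
takes the constant in $M\asymp\log T$ so large that
$\{(1+D^2)/2\}^M\le T^{-2\beta/(d+2\beta)}$, which implies our condition on $M$.

The larger choices of $\cF_T$ include the class of all sparsity patterns, with
or without \eqref{eq:lip}. When every member of $\cF_T$ satisfies
\eqref{eq:lip}, the factor $M^2$ in \eqref{eq:main} improves to $M$
(Remark~\ref{rem:log}).

\section{Conclusion}\label{sec:conclusion}

The in-sample theorem follows from a uniform approximation of $f_*$, a count of
rounded parameters, and the contraction of $f_*$. The Lipschitz constraint on the
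fitted networks enters only through Lemma~\ref{lem:repair}, which shows that it
at most doubles the approximation error after a constant-factor increase in
size. That lemma does not depend on how the approximant was built, so it may be
useful for other constrained network estimators. We have not revisited the
minimax lower bound or the out-of-sample results of \citet{DSC2026}. Their proofs
of the latter use \eqref{eq:lip} for the fitted network itself.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theHsection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\renewcommand{\theproposition}{S.\arabic{proposition}}
\renewcommand{\thedefinition}{S.\arabic{definition}}
\renewcommand{\theremark}{S.\arabic{remark}}

\begin{center}{\Large Supplementary Materials}\end{center}

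Section~\ref{app:net} constructs the comparison network.
Section~\ref{app:proof} bounds the noise and proves Theorem~\ref{thm:main}.

\section{Network approximation and preliminaries}\label{app:net}

Let $K\ge2$ be an integer and put $N=K^d$. The constants in this section do not
depend on $K$ or $A$.

\begin{definition}[Realizable map]
A map is \emph{realizable} on a set if it is computed there by a ReLU network
without output projection that has size $O(N)$, depth $O(\log N)$, parameters
bounded by $N^{O(1)}$, and an architecture not depending on $f_*$.
\end{definition}

We recall the standard examples. Since $x=\phi(x)-\phi(-x)$, a bounded number of
realizable maps can be composed and, if real-valued, run in parallel. The maps
$|x|$, $\min(x,x')$ and $\max(x,x')$ need one hidden layer, so a binary tree
realizes the minimum of $O(N)$ numbers.

The sawtooth $w(x)=\operatorname{dist}(x,\Z)$ equals $|x|$ on $[-1/2,1/2]$ and
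satisfies $w(2x)=\min\{2w(x),1-2w(x)\}$. Iterating this identity realizes $w$ on
$|x|\le N^{O(1)}$. The function $F=w(1-w)$ satisfies $F(x)=w(x)/2+F(2x)/4$, whence
\[
 x^2=x-\tfrac12\sum_{j\ge0}4^{-j}w(2^jx),\qquad 0\le x\le1.
\]
Let $\sq(x)\in[x^2,x]$ be the right side with the sum restricted to $j<J$. Then
$\sq(|x+x'|/2)-\sq(|x-x'|/2)$ maps $[-1,1]^2$ into $[-1,1]$ and is within
$4^{-J}$ of $xx'$. Repeating this product with $J=O(\log N)$ approximates any
fixed monomial on $[-1,1]^d$ by a realizable map, to within any fixed power of
$1/N$.

The first lemma is the classical unconstrained rate \citep{Yarotsky2017,SH2020}.

\begin{lemma}[Uniform approximation]\label{lem:approx}
Let Assumption~\ref{ass:holder} hold, let $1\le R\le K$, and put $h=R/K$. There
is a realizable $g$ with $|g-f_*|\le C_1h^\beta$ on $[-R,R]^d$, where
$C_1=C_1(d,\beta,\Bmax)$.
\end{lemma}

\begin{proof}
The Taylor polynomial $P_z$ of $f_*$ at $z$ of degree $\lceil\beta\rceil-1$
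satisfies $|f_*(x)-P_z(x)|\le C_0\|x-z\|_2^\beta$ for all $x$. Put
$\ell=2\lceil\beta\rceil$. For each of the $O(N)$ points
$z\in h\Z^d\cap[-R,R]^d$, define the polynomial
\[
 Q_z(x)=P_z(x)+C_0h^\beta\{1+(\|x-z\|_2/h)^\ell\}.
\]
Since $r^\beta\le1+r^\ell$ for $r\ge0$, every $Q_z$ lies above $f_*$. Each $x$ in
the cube is within $h\sqrt d$ of some $z$. Hence, on the cube,
\[
 0\le\min_zQ_z-f_*\le2C_0(1+d^{\ell/2})h^\beta.
\]
All the $Q_z$ are linear combinations of the same $O(1)$ monomials in $x/R$, with
coefficients bounded by $N^{O(1)}$. Approximate these monomials once, so
accurately that each $Q_z$ changes by at most $N^{-\beta}\le h^\beta$. Then form
the $O(N)$ linear combinations and take their minimum. Only the coefficients
depend on $f_*$.
\end{proof}

We now restore the Lipschitz property. If $|g-f_*|\le\epsilon$, a natural
candidate is the McShane envelope, the minimum of $g(y,z)+B'\|s-z\|_\infty$ over
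the points $z$ of a lattice of mesh $\epsilon$. It would need one copy of $g$ for
each lattice point. However, $B'>D$ forces the minimizer to lie within
$O(\epsilon)$ of $s$. We can therefore split the lattice into a bounded number of
sparse cosets and use one copy of $g$ for each, at the point nearest to $s$.

Suppose $q^*\ge1$. Fix an integer $L>12/(B'-D)$ and put $\tau=L\epsilon$. For
$a\in\{0,\epsilon,\ldots,(L-1)\epsilon\}^{q^*}$, define
\begin{equation}\label{eq:round}
 \rho_a(s)=\tau\max_jw\Bigl(\frac{s_j-a_j}{\tau}\Bigr),\qquad
 \pi_a(s)_j=s_j-\tau\Bigl\{w\Bigl(\frac{s_j-a_j}{\tau}+\frac14\Bigr)
 -\frac14\Bigr\}.
\end{equation}
Thus $\rho_a$ is the $\|\cdot\|_\infty$-distance to the coset $a+\tau\Z^{q^*}$,
and $\pi_a$ is a continuous substitute for rounding to it. Indeed,
$w(x+1/4)-1/4$ is $1$-Lipschitz and equals $x-i$ when $|x-i|\le1/4$ with
$i\in\Z$. Consequently,
\begin{equation}\label{eq:facts}
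 \|\pi_a(s)-s\|_\infty\le\rho_a(s)\le\tau/2,
 \qquad
 \pi_a\text{ is locally constant on }\{\rho_a<\tau/4\}.
\end{equation}

\begin{lemma}[Restoring the Lipschitz constraint]\label{lem:repair}
Let Assumption~\ref{ass:contr} hold with $D<B'<1$, and let $R\ge\Bmax+1$ and
$0<\epsilon\le1/L$. Let $g$ be any continuous function with
$|g-f_*|\le\epsilon$ on $[-R,R]^d$. Put
\[
 G=\min_aG_a,\qquad G_a(y,s)=g(y,\pi_a(s))+B'\rho_a(s).
\]
On $[-R,R]^{p^*}\times I^{q^*}$, we have $|G-f_*|\le2\epsilon$, and $G$ is
$B'$-Lipschitz in $s$ for $\|\cdot\|_\infty$.
\end{lemma}

\begin{proof}
By \eqref{eq:facts}, the point $(y,\pi_a(s))$ lies in $[-R,R]^d$ and
$|g(y,\pi_a(s))-f_*(y,s)|\le\epsilon+D\rho_a(s)$. Therefore
\[
 (B'-D)\rho_a-\epsilon\le G_a-f_*\le2\rho_a+\epsilon.
\]
The cosets make up $\epsilon\Z^{q^*}$, so at each $s$ some $a$ has
$\rho_a(s)\le\epsilon/2$. This gives $-\epsilon\le G-f_*\le2\epsilon$.

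If $a$ attains the minimum at $(y,s)$, the left inequality now yields
$\rho_a(s)\le3\epsilon/(B'-D)<\tau/4$. By \eqref{eq:facts}, $G_a(y,\cdot)$ equals
a constant plus $B'\rho_a$ near $s$, and so is $B'$-Lipschitz there. By
continuity, an index that is not minimal at $s$ is not minimal near $s$. Hence
$G(y,\cdot)$ is locally $B'$-Lipschitz on the convex set $I^{q^*}$, and therefore
$B'$-Lipschitz.
\end{proof}

We measure the approximation error of a network $f$ by
\[
 \alpha(f)^2=\max_{r_0<t\le T}\E\sup_{s\in I^q}
 \{f(Y_{t-1:t-p},s)-f_*(Y_{t-1:t-p},s)\}^2.
\]

\begin{proposition}[Comparison network]\label{prop:comp}
Under the hypotheses of Theorem~\ref{thm:main}, there are a constant $A_0$ and
architectures $\cA_T$, not depending on $f_*$, such that for large $T$ some
$f_{\cS}\in\cN_T(A_0)$ with architecture $\cA_T$ satisfies \eqref{eq:lip} and
\[
 \alpha(f_{\cS})^2\le C(\log T)^\beta\cS^{-2\beta/d}+C/T.
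\]
\end{proposition}

\begin{proof}
Since $|Y_t|\le\sqrt{\Bmax}\,|\varepsilon_t|$, we can choose
$R\asymp\sqrt{\log T}$ with $\Prob(|Y_t|>R)\le1/T$ for all $t$. Take
$K=\lfloor(c_0\cS)^{1/d}\rfloor$ for a constant $c_0>0$, and
$\epsilon=C_1(R/K)^\beta$. For large $T$, Lemmas~\ref{lem:approx}
and~\ref{lem:repair} apply and give $G$. If $q^*=0$, take $G=g$. The function $G$
is realizable, since it uses $L^{q^*}=O(1)$ copies of $g$ and the arguments of
$w$ in \eqref{eq:round} are bounded by $N^{O(1)}$.

Let $f_{\cS}$ discard the extra lags, clip each return to $[-R,R]$, and apply
$\psi\circ G$. Its size is $O(N)$, hence at most $\cS$ if $c_0$ is small. After
unused units are deleted, its width is also at most $\cS$. Thus
$f_{\cS}\in\cN_T(A_0)$ for a constant $A_0$. Because $\psi$ is $1$-Lipschitz and
fixes the values of $f_*$, condition \eqref{eq:lip} holds, and
$|f_{\cS}-f_*|\le2\epsilon$ on $[-R,R]^p\times I^q$. Elsewhere the error is at
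most $\Bmax$. Hence $\alpha(f_{\cS})^2\le4\epsilon^2+p\Bmax^2/T$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

For random paths $u$ and $u'$, write
\[
 \langle u,u'\rangle=\frac1n\sum_{t=r_0+1}^T\E(u_tu_t'),
 \qquad \|u\|=\langle u,u\rangle^{1/2}.
\]
These are deterministic numbers. We have
$\Delta^{\rm in}_{T,M}=\|\widehat v_M-v\|^2$ and $\|V\|\le C$. The next lemma
bounds the correlation between the noise and any path built from $M$ or fewer
networks, however they are selected.

\begin{lemma}[Noise bound]\label{lem:noise}
Let Assumptions~\ref{ass:innov} and~\ref{ass:holder} hold, and let $1\le m\le M$.
Let $u=\Phi_{g_m}\cdots\Phi_{g_1}(c,\ldots,c)$, where $c\in I$ and
$g_1,\ldots,g_m\in\cN_T(A)$ depend on the data in any measurable way. Then, for
large $T$,
\[
 |\langle V,u-v\rangle|\le\kappa\|u-v\|+\kappa^2,
 \qquad \kappa^2=CM^2\cS(\log T)^2/T.
\]
\end{lemma}

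\begin{proof}
\textbf{Rounding.}
The path $u$ is computed from $c,Y_1,\ldots,Y_T$ in at most
$\ell_0=M(A\log T+1)$ layers. Put
\[
 \Lambda=2T^{A+1},\qquad \delta=T^{-2}\Lambda^{-\ell_0},\qquad
 Z=1+\Bmax+\max_{1\le t\le T}|Y_t|.
\]
Round every network parameter toward zero to a multiple of $\delta$, and round
$c$ down to $\Bmin+\delta\Z$. Let $\bar u$ be the resulting path.

Through layer $\ell$, all inputs and unit values in both computations are at most
$\Lambda^\ell Z$ in modulus, and corresponding values differ by at most
$\delta\Lambda^\ell Z$. This is clear for $\ell=0$. A unit in the next layer
applies $\phi$ or $\psi$ to a sum of at most $T$ terms $\theta x$, where $\theta$
is a parameter and $x$ is $1$ or an earlier value. The claim follows by induction
from
\[
 |\theta x|,\ |\bar\theta\bar x|\le T^A\Lambda^\ell Z,\qquad
 |\theta x-\bar\theta\bar x|\le(T^A+1)\delta\Lambda^\ell Z,
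\]
because both activations are $1$-Lipschitz, $|\phi(x)|\le|x|$ and $|\psi|\le Z$.
Thus $|u_t-\bar u_t|\le Z/T^2$. Since $\E Z^2\le CT$, we obtain
$\|u-\bar u\|\le C/T$.

A rounded network is determined by its depth and by at most $\cS$ nonzero
parameters. Each has $T^{O(1)}$ possible positions and at most $3T^A/\delta$
possible values. Hence the rounded version of $(c,g_1,\ldots,g_m)$ lies in a
deterministic list of length $H$, where
\[
 \log H\le CM\cS\log(T/\delta)\le n\gamma^2,
 \qquad \gamma^2=CM^2\cS(\log T)^2/T\ge1/T.
\]

\smallskip\noindent\textbf{Selection from the list.}
Let $x^{(i)}$ be the path generated by entry $i$ of the list, minus $v$. For
$t>r_0$, the variable $x^{(i)}_t$ is $\cY_{t-1}$-measurable and bounded by
$\Bmax$. Moreover, $\bar u-v=x^{(\hat\imath)}$ for a random index $\hat\imath$.

As $\varepsilon_t$ is sub-Gaussian, $\varepsilon_t^2-1$ is centered and
sub-exponential. That is,
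$\E\exp\{\lambda(\varepsilon_t^2-1)\}\le\exp(C\lambda^2)$ for $|\lambda|\le1/C$
\citep[Section~2.7]{Vershynin2018}. Successive conditioning gives a constant
$b>0$ such that, for $0<\lambda\le1/b$ and either choice of sign,
\[
 W_i=\exp\sum_{t=r_0+1}^T
 \bigl\{\pm\lambda V_tx_t^{(i)}-b\lambda^2(x_t^{(i)})^2\bigr\}
\]
has mean at most one. By Jensen's inequality,
$\E\log W_{\hat\imath}\le\log\E\sum_iW_i\le n\gamma^2$. Dividing by $n\lambda$
and choosing $\lambda=\gamma/(\|\bar u-v\|+b\gamma)$, we find
\[
 |\langle V,\bar u-v\rangle|
 \le b\lambda\|\bar u-v\|^2+\gamma^2/\lambda
 \le(b+1)\gamma\|\bar u-v\|+b\gamma^2.
\]
Finally, $\|u-\bar u\|\le C\min(\gamma,\gamma^2)$ and $\|V\|\le C$. Replacing
$\bar u$ by $u$ therefore changes the two outer expressions by at most
$C\gamma^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $A_0$, $\cA_T$ and $f_{\cS}$ from Proposition~\ref{prop:comp}, so that
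$f_{\cS}\in\cF_T$. Put $e_m=\|\widehat v_m-v\|$. Fix $1\le m\le M$, and let
$u=\Phi_{f_{\cS}}\widehat v_{m-1}$ and $e=\|u-v\|$.

\smallskip\noindent\textbf{Least-squares comparison.}
Taking expectations in \eqref{eq:erm} gives
$\|V-(\widehat v_m-v)\|^2\le\|V-(u-v)\|^2$. Lemma~\ref{lem:noise} applies to both
$\widehat v_m$ and $u$. Expanding the squares therefore yields
\[
 e_m^2\le e^2+2\kappa(e_m+e)+4\kappa^2.
\]
Equivalently, $(e_m-\kappa)^2\le(e+\kappa)^2+4\kappa^2$, and so
$e_m\le e+4\kappa$.

\smallskip\noindent\textbf{Contraction.}
The entries of $\widehat v_{m-1}$ and $v$ lie in $I$. Shifting the time average
by $j\le q$ dates brings in at most $q$ initial errors, each bounded by $\Bmax$.
Assumption~\ref{ass:contr} thus gives
\[
 \|\Phi_{f_*}\widehat v_{m-1}-\Phi_{f_*}v\|^2\le D^2(e_{m-1}^2+q\Bmax^2/n).
\]
Since $\|u-\Phi_{f_*}\widehat v_{m-1}\|\le\alpha(f_{\cS})$ and $\Phi_{f_*}v=v$,
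the triangle inequality gives $e\le De_{m-1}+\alpha(f_{\cS})+C/\sqrt n$.

\smallskip\noindent\textbf{Convergence rate.}
The two steps show that $e_m\le De_{m-1}+\alpha(f_{\cS})+C\kappa$. As
$e_0\le\Bmax$,
\[
 e_M\le D^M\Bmax+\frac{\alpha(f_{\cS})+C\kappa}{1-D}.
\]
Square this inequality and insert the bounds for $\alpha(f_{\cS})$ and $\kappa$.
Because $\cS^{-2\beta/d}\asymp\cS/T\asymp T^{-2\beta/(d+2\beta)}$, the result is
\eqref{eq:main}.
\end{proof}

\begin{remark}\label{rem:log}
Suppose that every network in $\cF_T$ satisfies \eqref{eq:lip}. Applying the
layer induction to one network $g_r$ and its rounding $\bar g_r$ at a common
input gives, along the two paths,
\[
 |g_r(y,s)-\bar g_r(y,\bar s)|
 \le B'\|s-\bar s\|_\infty+\delta\Lambda^{A\log T+1}Z.
\]
The rounding errors then sum geometrically over the iterations, and
$\delta=T^{-2}\Lambda^{-A\log T-1}$ suffices. This replaces $M^2$ by $M$ in
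$\kappa^2$ and in \eqref{eq:main}. For $M\asymp\log T$, the sampling term becomes
$\cS(\log T)^3/T$, as in \citet{DSC2026}.
\end{remark}

\end{document}
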